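# SHORT PROOFS FOR THE SHIFT SPLITTING OF NON-HERMITIAN POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theorems of Bai, Yin and Su on the shift splitting of a non-Hermitian positive definite matrix, with a positive shift, are proved from first principles. Their eigen-distribution theorem is reduced to the fact that a disk containing the corners of a rectangle contains the rectangle. Their two convergence results are obtained together from one line of inequalities, which condenses known arguments. The latter results are stated in the Euclidean norm and with a missing factor restored, and an example shows that the printed versions need these corrections.

*Mathematics subject classification:* 65F10, 65F50.

*Key words:* Shift splitting, Non-Hermitian positive definite matrix, Preconditioning, Eigenvalue bounds, Convergence.

## 1. Introduction

Let $A\in\mathbb{C}^{n\times n}$ be *non-Hermitian positive definite*, meaning that $H=\frac12(A+A^*)$ is positive definite, where $A^*$ is the conjugate transpose of $A$. We are concerned with the linear system

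$$Ax=b,\qquad x,b\in\mathbb{C}^n, \tag{1}$$

whose unique solution is denoted by $x_*$.

For this system, Bai, Yin and Su [2] proposed the matrix $M(\alpha)=\frac12(\alpha I+A)$, $\alpha>0$, both as a splitting matrix and as a preconditioner. They showed that the splitting iteration converges for every positive shift, estimated its contraction factor, and enclosed the spectrum of $M(\alpha)^{-1}A$ in an explicit rectangle. The last result, the *eigen-distribution theorem*, is their main statement about the preconditioner. It assumes that the spectrum of $A$ lies in a given rectangle of the open right half-plane, symmetric about the real axis.

The proof of that theorem in [2] estimates a rational function of two real variables, one variable at a time. We replace these estimates by a single disk inclusion. The underlying fact, that inversion exchanges half-planes and disks, is classical. Ryu, Hannah and Yin [6] have used inversive geometry systematically for splitting methods, and disk enclosures are also known for shift-splitting preconditioners of saddle point matrices [7]. We know of no earlier derivation of the bounds in [2] by this route.

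The convergence results already have short proofs. That the iteration matrix is a Euclidean contraction is usually called Kellogg's lemma [4], and [2] quotes it from [1]. Giselsson [3, Theorem 6.3] obtained the contraction factor for all strongly monotone Lipschitz operators and showed it to be tight. Moursi and Vandenberghe [5, Proposition 2.1(v)] shortened his proof to a combination of two quadratic inequalities. We obtain both convergence results by appending two inequalities to the usual proof of Kellogg's lemma. Here the gain is only in economy: the same two hypotheses are combined as in [2, 5], and for the bare contraction property we do not improve on the classical argument.

Section 2 contains the three theorems, numbered as in [2], with proofs that use none of the cited results. Section 3 shows which eigenvalue bounds are best possible. Section 4 gives an example that explains two corrections to the printed convergence statements, and Section 5 concludes.

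## 2. The Shift-splitting Preconditioner

We write $\sigma(\cdot)$ for the spectrum, $\rho(\cdot)$ for the spectral radius, $\|\cdot\|_2$ for the Euclidean norm and its induced matrix norm, and $\imath$ for the imaginary unit. For $\alpha>0$, the shift splitting $A=M(\alpha)-\frac12(\alpha I-A)$ gives the iteration

$$(\alpha I+A)x^{(k+1)}=(\alpha I-A)x^{(k)}+2b,\qquad k=0,1,2,\ldots. \tag{2}$$

Each step multiplies the error $x^{(k)}-x_*$ by

$$T(\alpha)=(\alpha I+A)^{-1}(\alpha I-A),$$

and we put $\varrho(\alpha)=\|T(\alpha)\|_2$.

**Theorem 2.1.** *Suppose that $A$ is non-Hermitian positive definite and $\alpha>0$. Then $\alpha I+A$ is nonsingular and*

$$\rho(T(\alpha))\le\varrho(\alpha)<1.$$

*Hence (2) converges to $x_*$ from every initial vector.*

**Theorem 2.2. (The convergence theorem).** *Under the same assumptions, let $\beta_l(H)>0$ be a lower bound for the eigenvalues of $H$. Then*

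$$\varrho(\alpha)\le\varrho_u(\alpha):=\sqrt{\frac{\alpha^2-2\alpha\beta_l(H)+\|A\|_2^2}{\alpha^2+2\alpha\beta_l(H)+\|A\|_2^2}}. \tag{3}$$

*The bound is smallest at $\alpha=\|A\|_2$, where it equals $\sqrt{\frac{\|A\|_2-\beta_l(H)}{\|A\|_2+\beta_l(H)}}$.*

*Proof of Theorems 2.1 and 2.2.* Put $\theta=2\alpha\beta_l(H)/(\alpha^2+\|A\|_2^2)>0$, so that $\varrho_u(\alpha)^2=\frac{1-\theta}{1+\theta}$. For a unit vector $w$, the numbers

$$s_\pm=\|(\alpha I\pm A)w\|_2^2=\alpha^2+\|Aw\|_2^2\pm2\alpha\,w^*Hw$$

satisfy

$$s_+-s_-=4\alpha\,w^*Hw\ \ge\ 2\theta\,(\alpha^2+\|A\|_2^2)\ \ge\ \theta\,(s_++s_-). \tag{4}$$

Thus $s_+>0$, so $\alpha I+A$ is nonsingular, and $s_-\le\varrho_u(\alpha)^2s_+$. Since $T(\alpha)$ sends $(\alpha I+A)w$ to $(\alpha I-A)w$, we get

$$\rho(T(\alpha))\le\varrho(\alpha)\le\varrho_u(\alpha)<1.$$

Finally, $\alpha^2+\|A\|_2^2\ge2\alpha\|A\|_2$ shows that $\theta$ takes its largest value, $\beta_l(H)/\|A\|_2$, at $\alpha=\|A\|_2$. This gives the stated minimum. $\square$

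The equality in (4) is the identity behind Kellogg's lemma. The rest of that line takes the place of the generalized Rayleigh quotient and its estimation in [2], and of the transformation of quadratic forms in [5].

We now come to the spectrum of the preconditioned matrix.

**Theorem 2.3. (The eigen-distribution theorem).** *Suppose that $A$ is non-Hermitian positive definite and $\alpha>0$. Then the eigenvectors of $A$, $M(\alpha)$ and $M(\alpha)^{-1}A$ coincide. If*

$$0<\beta_l\le\Re(\lambda)\le\beta_u\quad\text{and}\quad|\Im(\lambda)|\le\gamma\qquad\text{for all }\lambda\in\sigma(A),$$

*then every eigenvalue $\mu$ of $M(\alpha)^{-1}A$ satisfies*

$$\Re(\mu)\ge\frac{2\beta_l}{\alpha+\beta_l},\qquad|\Im(\mu)|\le\frac{2\alpha\gamma}{(\alpha+\beta_l)^2} \tag{5}$$

*and*

$$\Re(\mu)\le\max_{\beta\in\{\beta_l,\beta_u\}}\frac{2[(\alpha+\beta)\beta+\gamma^2]}{(\alpha+\beta)^2+\gamma^2}. \tag{6}$$

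*Proof.* We have $M(\alpha)^{-1}A=2I-2\alpha(\alpha I+A)^{-1}$. Shifts, nonzero scalings and inversion leave eigenvectors unchanged, which proves the first assertion. It follows also that $\mu=f(z)$, where

$$f(z)=2-\frac{2\alpha}{z}=2-\frac{2\alpha\bar z}{|z|^2} \tag{7}$$

and $z=\alpha+\lambda$ lies in the rectangle $R$ with corners $\alpha+\beta_l\pm\imath\gamma$ and $\alpha+\beta_u\pm\imath\gamma$. By (7),

$$\Re(\mu)\ge2-\frac{2\alpha}{|z|},\qquad|\Im(\mu)|\le\frac{2\alpha\gamma}{|z|^2},$$

and $|z|\ge\alpha+\beta_l$ gives (5).

Let $c$ be the largest value of $\Re(f)$ at the corners of $R$. By (7), $c$ is the right-hand side of (6), and $c<2$. For $z\ne0$, the inequality $\Re(f(z))\le c$ is equivalent to

$$(2-c)|z|^2\le2\alpha\,\Re(z). \tag{8}$$

This defines a closed disk. The disk contains the corners of $R$, and therefore contains $R$. This proves (6). $\square$

For comparison, [2] derives the lower bound from a mediant inequality, and the upper bound in two stages. The first stage uses monotonicity in $\Im(\lambda)^2$. The second asserts, without argument, that the remaining function of $\Re(\lambda)$ is largest at an endpoint. This is true, but the function need not be monotone, so a further argument is required. The disk (8) replaces both stages.

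The shape of $R$ plays no part in the disk argument. If $\sigma(A)$ lies in any convex polygon in the open right half-plane, the same proof bounds $\Re(\mu)$ by the largest value of $\Re\big(2v/(\alpha+v)\big)$ over the vertices $v$.

## 3. The Sharp Eigenvalue Bounds

Formula (7) also shows that the two bounds on the real part cannot be improved, whereas the bound on the imaginary part can.

**Theorem 3.1.** *Under the assumptions of Theorem 2.3, let $a=\alpha+\beta_l$ and $g=\min\{\gamma,a\}$. Then*

$$|\Im(\mu)|\le\frac{2\alpha g}{a^2+g^2}. \tag{9}$$

*For any $\alpha>0$, $0<\beta_l\le\beta_u$ and $\gamma>0$, there is a matrix satisfying those assumptions for which (6), (9) and the first bound in (5) are each attained by some eigenvalue.*

*Proof.* With $t=|\Im(z)|\le\gamma$, formula (7) gives $|\Im(\mu)|\le2\alpha t/(a^2+t^2)$. The right-hand side increases for $0\le t\le a$ and decreases for $t\ge a$, which proves (9). For the second assertion, take

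$$A=\operatorname{diag}(\beta_l,\ \beta_l+\imath g,\ \beta_l+\imath\gamma,\ \beta_u+\imath\gamma).$$

Its first entry gives equality in the first bound of (5), its second in (9), and one of the last two in (6). $\square$

## 4. A Numerical Example

Consider

$$A=\begin{pmatrix}1&2\\-2&1\end{pmatrix},\qquad H=I,\qquad\beta_l(H)=1,\qquad\|A\|_2^2=5.$$

Here $s_\pm=\alpha^2\pm2\alpha+5$ for every unit vector. Hence (3) is an equality for all $\alpha>0$. Scaled rotations of this kind are the extremal examples in [3].

The formula printed in [2, Theorem 2.2] has $2\beta_l(H)$ where (3) has $2\alpha\beta_l(H)$. For $\alpha\ge1$ the printed bound follows from (3). For $0<\alpha<1$ it is strictly smaller than (3) in this example, and so is false. At $\alpha=\frac12$, for instance, it would give $\varrho(\alpha)^2\le\frac{13}{29}$, while the true value is $\frac{17}{25}$. The proof and the optimal shift in [2] both agree with (3), so the omission is evidently a misprint.

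The notation of [2, Theorem 2.1] allows an arbitrary consistent matrix norm. In the example, however,

$$T(\tfrac12)=-\frac1{25}\begin{pmatrix}19&8\\-8&19\end{pmatrix},\qquad\|T(\tfrac12)\|_\infty=\frac{27}{25}>1.$$

This is why Theorem 2.1 is stated in the Euclidean norm, which is also the norm used to compute $\varrho(\alpha)$ in [2].

Finally, take $\beta_l=\beta_u=1$, $\gamma=2$ and $\alpha=\frac12$. The eigenvalues of $M(\alpha)^{-1}A=I-T(\alpha)$ are $(44\pm8\imath)/25$, and (6) is attained. For $|\Im(\mu)|=\frac{8}{25}$, the bound (5) gives $\frac89$ and the bound (9) gives $\frac13$.

## 5. Conclusions

For a non-Hermitian positive definite matrix and a positive shift, the eigen-distribution theorem of [2] follows at full strength from formula (7) and the convexity of a disk. The same approach covers polygonal enclosures in the right half-plane and gives the best bound on the imaginary parts for rectangular ones. Unconditional convergence, the corrected Euclidean contraction bound and its minimizing shift all follow from (4), a condensed form of the known arguments.
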